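# The optimal learning curve for blind centrality ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the nodes of an unobserved Erdős–Rényi graph can be ranked by eigenvector centrality from $N$ outputs of a graph filter driven by Gaussian white noise. The largest achievable Spearman correlation has an explicit limit, governed by a sum of three signal-to-noise ratios. The usual spectral method collects only one of them. When the edge probability $p$ tends to zero and the mean degree $d$ is at least $\log n$, the optimal curve is discontinuous. Below an explicit threshold of order $d^2\log(1/p)$ samples, it is optimal to ignore all correlations and sort the nodes by sample variance. At the threshold, the optimal Spearman correlation jumps to one. For fixed $p$, the curve is continuous and lies strictly above that of the spectral method. Simple algorithms attain these limits. The converse rests on a central limit theorem for the posterior distribution of a node's degree.

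## 1. Introduction

Data on networks are often recorded at the nodes, while the edges that shaped them remain hidden. One may still want to know which nodes matter most. Eigenvector centrality is a convenient notion of importance here, because for a broad class of network processes it is also the leading eigenvector of the covariance of the data.

Roddenberry and Segarra [1] used this fact to rank nodes by the leading eigenvector of the sample covariance. On Erdős–Rényi graphs, they plotted the Spearman correlation with the true ranking against the sample size, and obtained smooth learning curves. Those curves describe one algorithm. We ask about the problem itself: *What is the highest learning curve that any method can achieve, and which features of the signals does it use?*

Consider, for example, repeated polls of a social network. A central person might be recognized in three ways. Her opinion follows the prevailing mood, it varies more than other people's, and it agrees with the opinions of many particular individuals. We find that each clue contributes one term to the optimal signal-to-noise ratio.

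**Related work.** Sufficient sample sizes for the spectral method are given in [1] and in its journal version [2]. Other filters and low-rank excitations are treated in [3, 4, 5]. These works bound the errors of particular estimators and do not identify the best possible accuracy. Sample sizes of order $d^2\log n$ appear in the recovery of Erdős–Rényi graphs from diffusions [6]. Mossel and Sridhar [7] prove upper and lower bounds for finding exceptional hubs from cascades, and Shen and Kolaczyk [8] identify top nodes from a noisy copy of the graph. Our goal is an exact limit for ordering typical nodes, whose degrees differ only by about $\sqrt d$.

Discontinuous "all-or-nothing" transitions are known for sparse regression [9] and planted subgraphs [10]. They concern recovery of the whole hidden object. Such a statement does not settle the ranking problem, since an estimator can miss almost every edge and still predict the degrees. Indeed, this happens below our threshold when $d\asymp\log n$.

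Our converse combines the van Trees argument [11] with Stein's method [12], using a sum of single-site conditional residuals of the kind used by Chatterjee [13]. Expressing limits through a scalar Gaussian channel is familiar from work such as [14].

**Contributions.** First, we find the optimal Spearman correlation and the optimal probability of ordering two given nodes. The converse holds even if the filter is known. Second, we give algorithms that attain both limits. For $p\to0$, they need no knowledge of the filter. Third, we compute the exact curve of the spectral method and compare it with the optimum in the settings considered in [1].

## 2. Notation and background

**Graphs and eigenvector centrality.** Let $A$ be the adjacency matrix of $G(n,p)$, with largest eigenvalue $\lambda_1$ and nonnegative unit leading eigenvector $u$. Throughout, $d=np\ge\log n$, and $p$ is fixed in $(0,1)$ or tends to zero. Write $D_i$ for the degree of node $i$, and set

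$$L=\log(1/p),\quad \sigma^2=d(1-p),\quad Z_i=\frac{D_i-d}{\sigma},\quad B=\frac Ad,\quad J=\frac{\mathbf 1\mathbf 1^\top}{n}.$$

The norm $\|\cdot\|$ is the Euclidean or operator norm, $e_i$ is a standard basis vector, and $\Phi$ is the standard normal distribution function. Limits are taken as $n\to\infty$, and "whp" means with probability tending to one.

**Graph signals and graph filters.** Fix a polynomial $h(x)=\sum_k\gamma_kx^k$ with nonnegative coefficients and $\gamma_0,\gamma_1>0$. Rescale it so that $\gamma_0=1$, and write

$$g(x)=h(x)^2=\sum_kc_kx^k=1+ax+bx^2+\cdots,\qquad \beta=g(1).$$

The observations are the $N$ columns of $Y=HW$, where $H=h(B)$ and $W$ has independent standard normal entries, independent of $A$. Their covariance is $C=g(B)$, and their sample covariance is $\widehat C=YY^\top/N$.

**Typical graphs.** For some constant $K$, the bound $\|A-dJ\|\le K\sqrt d$ holds with probability $1-O(n^{-10})$ [15, Theorem 5.2]. We call such graphs *good*.

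**Lemma 1.** *Let $f$ be a fixed function that is smooth near $[0,1]$. Uniformly over graphs within two edges of a good graph,*

$$\|f(B)-f(0)I-(f(1)-f(0))J\|=O(d^{-1/2}),\tag{1}$$

$$\|f(B)e_i-f(0)e_i\|=O(d^{-1/2}),\qquad \max_{i,j}|(f(B)-f(0)I)_{ij}|=O(1/d).\tag{2}$$

*Moreover, for a scalar $c$ depending on the graph,*

$$\Big\|u-c\mathbf 1-\frac{\sigma}{\lambda_1\sqrt n}Z\Big\|=O(1/d).\tag{3}$$

*Proof.* By the Weyl and Davis–Kahan inequalities, $B$ has one eigenvalue $1+O(d^{-1/2})$, the others are $O(d^{-1/2})$, and $\|u-\mathbf 1/\sqrt n\|=O(d^{-1/2})$. This gives (1). Since $\|Be_i\|=O(d^{-1/2})$, the expansion $f(x)=f(0)+f'(0)x+xf_2(x)x$ gives (2). Finally, $\lambda_1u=dJu+\sigma Z/\sqrt n+(A-dJ)(u-\mathbf 1/\sqrt n)$, and the last term has bounded norm. ∎

In particular, on these graphs $H^{-1}$ is bounded and all degrees are $O(d)$.

**Spearman correlation.** A ranking is a permutation $\hat r$ of the nodes, with rank one most central and ties broken arbitrarily. Let $\rho(\hat r)$ be its Spearman correlation with the ranking induced by $u$.

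By (3), an increasing affine image $\tilde u$ of $u$ satisfies $\|\tilde u-Z\|^2=O_P(n/d)$. By exchangeability, $\tilde u_1-Z_1\to0$ in probability. The empirical law of the $Z_i$ tends to $\mathcal N(0,1)$. Hence, uniformly in $\hat r$,

$$\rho(\hat r)=\frac{12}{n}\sum_iU_i\,\Phi(Z_i)+o_P(1),\qquad U_i=\frac{(n+1)/2-\hat r_i}{n}.\tag{4}$$

For $s\in[0,\infty]$, define

$$\mathcal R(s)=\frac6\pi\arcsin\Big(\frac12\sqrt{\frac{s}{1+s}}\Big).$$

Equation (4) and Pearson's formula for normal variables [16] give the following fact.

**(P)** Suppose the empirical law of pairs $(x_i,Z_i)$ tends in probability to a bivariate normal law with positive variances and correlation $\sqrt{s/(1+s)}$. Then ranking by $x$ gives $\rho\to\mathcal R(s)$ in probability.

For exchangeable pairs, the hypothesis holds if the pairs at nodes 1 and 2 converge jointly to independent copies of that law.

## 3. Optimal blind centrality inference

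**Problem 1.** *Find the largest asymptotic value of $\rho(\hat r)$ over all rankings $\hat r$ computed from $Y$, and a ranking that attains it.*

Set

$$\mu=\frac{a\sqrt N}{d},\qquad \nu=\frac{(\beta-1)\sqrt N}{d},\qquad N^*=\frac{2d^2L}{a^2}.$$

An edge shifts $\sqrt N\,\widehat C_{ij}$ by about $\mu$. This suggests the scalar observation $\mu\xi+\zeta$, with independent $\xi\sim\mathrm{Bernoulli}(p)$ and $\zeta\sim\mathcal N(0,1)$. Its posterior mean, mean square error and normalized error are

$$\psi(x)=\frac{pe^{\mu x-\mu^2/2}}{1-p+pe^{\mu x-\mu^2/2}},\qquad v=\mathbb E\big(\xi-\psi(\mu\xi+\zeta)\big)^2,\qquad \theta=\frac{v}{p(1-p)}.$$

The signal-to-noise ratio for ranking will be $s=s_{\rm pca}+s_{\rm var}+s_{\rm edge}$, where

$$s_{\rm pca}=(1-p)\frac{(\beta-1)^2}{\beta}\frac{N}{nd},\qquad s_{\rm var}=\frac{b^2N}{2d^3},\qquad s_{\rm edge}=\frac1\theta-1-p(1-p)\mu^2.\tag{5}$$

We consider two regimes.

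- **Sparse:** $p\to0$ and $N/N^*\to\tau\in(0,\infty)$, with $\tau\ne1$.
- **Dense:** $p$ is fixed and $N/n^2$ has a positive finite limit.

In both regimes, $N\asymp d^2L$ and $L=O(d)$.

In the dense regime, $s_{\rm var}\to0$. Also $s_{\rm edge}$ has a positive limit, because the bounded function $\psi$ has strictly smaller error than the best affine estimator.

In the sparse regime, $s_{\rm pca}\to0$. Here $v=p\,\mathbb E[1-\psi(\mu+\zeta)]$, and the log-odds of $\psi(\mu+\zeta)$ are $(\tau-1+o_P(1))L$. Thus $\theta\to1$ for $\tau<1$ and $\theta\to0$ for $\tau>1$. Consequently,

$$s=\tau\,\frac{b^2}{a^2}\frac Ld+o(1)\quad(\tau<1),\qquad\qquad s\to\infty\quad(\tau>1).\tag{6}$$

**Algorithm 1: Optimal centrality ranking**

1. **Input:** $Y$ and $p$; in the dense regime, also $h$.
2. Compute $S_{ij}=\sqrt N\,\widehat C_{ij}/\widehat C_{ii}^{1/2}$ for $i\ne j$.
3. **Sparse regime.** With $t=\sqrt{2L}+L^{1/3}$, compute
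$$\widehat D_i=\#\{j\ne i:S_{ij}>t\,\widehat C_{jj}^{1/2}\}.$$
If the median of the $\widehat D_i$ exceeds $d/2$, use $\widehat D_i$ as the score. Otherwise use $\widehat C_{ii}$.
4. **Dense regime.** With $\bar S_i$ the average of $S_{ij}$ over $j\neq i$, use the score
$$\hat x_i=\sum_{j\ne i}\Big[\frac1v\,\psi(S_{ij}-\bar S_i+\mu p)+\frac\nu\beta S_{ij}\Big].$$
5. **Output:** the ranking by decreasing score.

## 4. Exact rate analysis

**Theorem 1.** *In both regimes, the following statements hold.*

1. *Algorithm 1 achieves $\rho=\mathcal R(s)+o_P(1)$.*
2. *Every ranking computed from $Y$, even with knowledge of $p$ and $h$, satisfies $|\rho|\le\mathcal R(s)+o_P(1)$.*
3. *The largest probability of correctly ordering two given nodes is $\frac12+\frac1\pi\arctan\sqrt s+o(1)$, and Algorithm 1 attains it.*

By passing to subsequences, we may assume that $s$ and $\theta$ converge, and we use the same letters for their limits. The proof uses two lemmas, proved in Sections 4.1 and 4.2. The first describes the scores.

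**Lemma 2.** *(a) In the dense regime, and in the sparse regime with $\tau<1$, there are statistics $m_i(Y)$, equivariant under relabeling, such that*

$$Z_1-m_1\Rightarrow\mathcal N\big(0,1/(1+s)\big).$$

*If $s>0$, Algorithm 1 ranks by $m$ whp. If $s=0$, we may take $m=0$.*

*(b) In the sparse regime with $\tau>1$, Algorithm 1 ranks by $\widehat D$ whp. Moreover, $(\widehat D_1-k_n)/\sigma=Z_1+o_P(1)$ for some deterministic $k_n$.*

For the second lemma, let $q_j$ be the conditional probability of the edge $\{1,j\}$ given $Y$ and all other edges. Define

$$T=\frac1\sigma\sum_{j\ge2}(A_{1j}-q_j),\qquad V=\frac1{\sigma^2}\sum_{j\ge2}A_{1j}(1-q_j).$$

The variable $T$ plays the role of a score function for the posterior law of $Z_1$.

**Lemma 3.** *In the setting of Lemma 2(a), $V\to\theta$ in $L^1$ and $\mathbb ET^2\to\theta^2(1+s)$.*

*Proof of Theorem 1.* In the sparse regime with $\tau>1$, the result follows from Lemma 2(b), (3) and (P). In the remaining cases, put $\epsilon_i=Z_i-m_i$ and $\Pi=1+s$, and let $\epsilon\sim\mathcal N(0,1/\Pi)$. Let $\mathcal F$ be generated by $Y$ and the edges not incident to node 1. Any independent randomization can be included in $Y$.

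*Step 1: integration by parts.* Let $f$ be bounded, with bounded Lipschitz derivative. Let $F$ be $\mathcal F$-measurable with $|F|\le1$. Conditioning on $Y$ and all edges except $\{1,j\}$ gives

$$\mathbb E[(A_{1j}-q_j)f(\epsilon_1)F]=\mathbb E\big[A_{1j}(1-q_j)\big(f(\epsilon_1)-f(\epsilon_1-1/\sigma)\big)F\big].$$

Summing over $j$ and using Lemma 3, we obtain, uniformly in $F$,

$$\mathbb E[Tf(\epsilon_1)F]=\theta\,\mathbb E[f'(\epsilon_1)F]+o(1).\tag{7}$$

*Step 2: the score is asymptotically linear.* By (7) with $F=1$ and the two lemmas,

$$\mathbb E\big(T-\theta\Pi f(\epsilon_1)\big)^2\to\theta^2\Pi\,\big[1-2\,\mathbb Ef'(\epsilon)+\Pi\,\mathbb Ef(\epsilon)^2\big].$$

As $f$ runs through smooth truncations of the identity, the right side tends to zero. Hence $T-\theta\Pi\epsilon_1\to0$ in probability.

*Step 3: the posterior is asymptotically normal.* Let $\varphi$ be bounded and Lipschitz. The Stein equation

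$$f'(x)-\Pi xf(x)=\varphi(x)-\mathbb E\varphi(\epsilon)$$

has a bounded solution with bounded Lipschitz derivative [12, Lemma 2.4]. The equation shows that $xf(x)$ is bounded too. Therefore $(T-\theta\Pi\epsilon_1)f(\epsilon_1)$ is bounded in $L^2$, and by Step 2 it tends to zero in $L^1$. Since $\theta>0$, (7) yields

$$\sup_F\big|\mathbb E[(\varphi(\epsilon_1)-\mathbb E\varphi(\epsilon))F]\big|\to0.$$

Now $\epsilon_2$ is within $1/\sigma$ of an $\mathcal F$-measurable variable. Apply the last display first at node 1 and then at node 2. For bounded Lipschitz $\varphi_1,\varphi_2$, this gives

$$\mathbb E[\varphi_1(\epsilon_1)\varphi_2(\epsilon_2)\mid Y]\to\mathbb E\varphi_1(\epsilon)\,\mathbb E\varphi_2(\epsilon)\quad\text{in }L^1.$$

Thus the conditional law of $(\epsilon_1,\epsilon_2)$ given $Y$ tends weakly in probability to $\mathcal N(0,I/\Pi)$. Since $(Z_1,Z_2)\Rightarrow\mathcal N(0,I)$, division of characteristic functions shows that $(m_1,m_2)\Rightarrow\mathcal N(0,sI/\Pi)$, independently of $(\epsilon_1,\epsilon_2)$ in the limit.

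*Step 4: rankings.* Put $\Psi(x)=\mathbb E\Phi(x+\epsilon)$ and $\Delta_i=\Phi(Z_i)-\Psi(m_i)$. Step 3 gives $\mathbb E\,|\mathbb E[\Delta_1\Delta_2\mid Y]|\to0$. The weights $U_i$ in (4) are bounded functions of $Y$, so exchangeability implies $\mathbb E(n^{-1}\sum_iU_i\Delta_i)^2\to0$. Hence every ranking satisfies

$$\rho(\hat r)=\frac{12}n\sum_iU_i\Psi(m_i)+o_P(1).$$

If $s=0$, the sum vanishes. Otherwise, since $\Psi$ is increasing, the rearrangement inequality shows that ranking by $m$ maximizes the absolute value of the sum. By Step 3 and (P), that ranking has $\rho\to\mathcal R(s)$. This proves statements 1 and 2.

Finally, (3) and Step 3 give

$$\mathbb P(u_1>u_2\mid Y)=\Phi\big((m_1-m_2)\sqrt{\Pi/2}\big)+o_P(1).$$

So comparing $m_1$ with $m_2$ is asymptotically optimal. Two centered jointly normal variables of correlation $\sqrt{s/(1+s)}$ have the same sign with probability $\frac12+\frac1\pi\arctan\sqrt s$. This proves statement 3. ∎

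Theorem 1 and (6) describe three behaviors.

- If $\log n\ll d\ll n$, no method does asymptotically better than guessing below $N^*$. Above $N^*$, almost all pairs are ordered correctly.
- If $d\asymp\log n$, partial ranking is possible below $N^*$, but the diagonal of $\widehat C$ already achieves the optimum. The off-diagonal entries become useful abruptly at $N^*$.
- If $p$ is fixed, the optimal curve is continuous in $N/n^2$.

### 4.1. The scores: proof of Lemma 2

We work on good graphs and index vectors by $j\ge2$. Conditional on $A$ and the first row $Y_1$ of $Y$, the vector $(S_{1j})$ is exactly Gaussian. Its means are $\|Y_1\|C_{1j}/C_{11}$, and its covariance is

$$\Sigma_{jk}=C_{jk}-C_{1j}C_{1k}/C_{11}.$$

By Lemma 1, $\|\Sigma-I-(\beta-1)J\|=O(d^{-1/2})$, and the entries of $\Sigma-I$ are $O(1/d)$. Also,

$$Ce_1=e_1+aBe_1+(\beta-1-a)\frac{D_1}{nd}\mathbf 1+r,\qquad r=\sum_{k\ge2}c_k(B^{k-1}-J)Be_1,$$

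where $\|r\|=O(1/d)$. Since $\|Y_1\|/C_{11}=\sqrt N(1+O_P(1/d))$, we obtain

$$S_{1j}=\mu A_{1j}+(\nu-\mu)\frac{D_1}{n}+\delta_j+(\Sigma^{1/2}\zeta)_j.\tag{8}$$

Here $\zeta$ is a standard normal vector independent of $(A,Y_1)$, and $\delta$ is a function of $(A,Y_1)$ with

$$\|\delta-\sqrt N r\|=O_P(\sqrt{L/d}),\qquad\|\delta\|=O_P(\sqrt L).$$

**Sparse regime: the counts.** In (8), replace $(\nu-\mu)D_1/n$ by $\kappa=(\nu-\mu)p=o(1)$ and absorb the difference into $\delta$. The bound $\|\delta\|=O_P(\sqrt L)$ persists.

By (2) and chi-square concentration, $\max_j|\widehat C_{jj}^{1/2}-1|\le d^{-1/2}$ whp. So $\widehat D_1$ lies between the two counts $\#\{j:S_{1j}>t_\pm\}$, where $t_\pm=t(1\pm d^{-1/2})$. We show that both counts have the same expansion.

Discard the indices with $|\delta_j|>L^{1/3}/2$. There are $O_P(L^{1/3})=o_P(\sqrt d)$ of them. For each remaining index, the standardized threshold for the event $S_{1j}>t_\pm$ differs from $t-\kappa-\mu A_{1j}$ by at most $|\delta_j|+O(\sqrt{L/d})$.

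For a non-edge, both numbers exceed $\sqrt{2L}+L^{1/3}/3$. For an edge, they have the same sign and magnitude of order $\sqrt L$, because $\tau\ne1$. Put $\eta=\exp(-L^{5/6}/3)$. Between the two numbers, the normal density and the smaller normal tail are at most $p\eta$ for a non-edge, and at most $\eta$ for an edge.

Let $\pi_k=1-\Phi(t-\kappa-\mu k)$ for $k=0,1$. By the mean value theorem and Cauchy–Schwarz, the conditional mean of either count differs from $\pi_1D_1+\pi_0(n-1-D_1)$ by at most

$$\eta\big(\sqrt{D_1}+p\sqrt n\big)\|\delta\|+O(\eta\sqrt{dL})+o_P(\sqrt d)=o_P(\sqrt d).$$

For a Gaussian vector $X$ with correlation matrix $R$,

$$\operatorname{Var}\sum_jf_j(X_j)\le\|R\|\sum_j\operatorname{Var}f_j(X_j).$$

This follows by expanding in Hermite polynomials and using Schur's bound $\|R^{\circ k}\|\le\|R\|$ for entrywise powers. Thus the retained indices contribute conditional variance $O(\eta d)$. We conclude that

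$$\widehat D_1=(n-1)\pi_0+(\pi_1-\pi_0)D_1+o_P(\sqrt d).$$

Here $\pi_0=o(p)$, while $\pi_1\to1$ for $\tau>1$ and $\pi_1\to0$ for $\tau<1$. So $\widehat D_1/d$ tends in probability to one or zero, respectively. By exchangeability and Markov's inequality, the median test selects the counts whp for $\tau>1$, and the variances whp for $\tau<1$. This proves (b).

**Sparse regime: the variances.** Let $\tau<1$. If $s=0$, take $m=0$. Otherwise (6) forces $d=O(\log n)$, so the ball of any fixed radius around node 1 is a tree whp. Counting closed walks then gives

$$C_{11}=1+bD_1/d^2+O(d^{-2}).$$

Since $N\widehat C_{11}/C_{11}$ is a $\chi^2_N$ variable independent of $A$,

$$\sqrt{N/2}\,(\widehat C_{11}-1-b/d)=\sqrt s\,Z_1+\zeta'+o_P(1),$$

where $\zeta'$ is asymptotically standard normal and independent of $A$. Take $m_1$ to be the left side multiplied by $\sqrt s/(1+s)$. Then $Z_1-m_1=(Z_1-\sqrt s\,\zeta')/(1+s)+o_P(1)$, as required.

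**Dense regime.** Write $\Sigma^{1/2}=I+(\sqrt\beta-1)J+\mathcal E$, so that $\|\mathcal E\|=O(n^{-1/2})$. We also have $\mathcal E_{jj}=O(1/n)$. To see this, apply $|\sqrt x-1-(x-1)/2|\le(x-1)^2/2$ to $\Sigma$, and use the entrywise bound on $\Sigma-I$.

Put $S_j^0=\mu A_{1j}+\zeta_j$ and $\delta'=\delta+\mathcal E\zeta$. Then $\|\delta'\|=O_P(1)$. We claim that, for any uniformly bounded sequence of functions $f$,

$$\sum_jf(S_j^0)\,\delta_j'=O_P(1).\tag{9}$$

Split $f(S_j^0)=\bar f_j+f_j$, where $\bar f_j=\mathbb E[f(S_j^0)\mid A_{1j}]$. Given $(A,Y_1)$, the sums

$$\sum_jf_j\delta_j,\qquad \bar f^\top\mathcal E\zeta,\qquad \sum_{j\ne k}\mathcal E_{jk}f_j\zeta_k$$

are centered. Their variances are $O(\|\delta\|^2)$, $O(n\|\mathcal E\|^2)$ and $O(\|\mathcal E\|_F^2)$, respectively, so all three sums are $O_P(1)$. The diagonal sum $\sum_j\mathcal E_{jj}f_j\zeta_j$ is also $O_P(1)$.

It remains to show that $\bar f^\top r=O_P(1/n)$. Expand $r$ using $B=J+(B-J)$. Terms with at least two factors $B-J$ contribute $O(1/n)$. Each other term is a constant multiple of $d^{-2}x^\top(A-dJ)x'$, where $x,x'$ have bounded entries and depend only on the first row of $A$. Given that row, $x^\top(A-dJ)x'$ has mean $O(n)$ and variance $O(n^2)$. This proves (9).

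Now define

$$W_1=\frac1{\sqrt n}\sum_j(A_{1j}-p),\quad W_2=\frac1{\sqrt n}\sum_j\zeta_j,\quad W_3=\frac1{\sqrt n}\sum_j\Big[\frac{A_{1j}-\psi(S_j^0)}{v}+\mu\zeta_j\Big].$$

Equations (8) and (9), with $f=1$, give

$$\frac1{\sqrt n}\sum_j(S_{1j}-\nu p)=\nu W_1+\sqrt\beta\,W_2+o_P(1),$$

$$S_{1j}-\bar S_1+\mu p=S_j^0-\frac{\mu W_1+W_2}{\sqrt n}+\delta_j'+O_P(1/n),$$

where the last error is common to all $j$. We have $\psi'=\mu\psi(1-\psi)$, so $\mathbb E\psi'(S_j^0)=\mu v$. A second-order Taylor expansion and (9), with $f=\psi'$, yield

$$\frac1{v\sqrt n}\sum_j\big[\psi(S_{1j}-\bar S_1+\mu p)-p\big]=\Big(\frac1v-\mu^2\Big)W_1-W_3+o_P(1).$$

Let $I_0=1/v-\mu^2+\nu^2/\beta$, so that $p(1-p)I_0\to1+s$. For a deterministic constant $k_n$, the preceding expansions give

$$(\hat x_1-k_n)/\sqrt n=I_0W_1-\big(W_3-\nu W_2/\sqrt\beta\big)+o_P(1).$$

The residual $A_{1j}-\psi(S_j^0)$ is orthogonal to $S_j^0$ and has covariance $v$ with $A_{1j}$. Its covariance with $\zeta_j$ is therefore $-\mu v$. It follows that $W_2$ and $W_3$ are uncorrelated, and that $W_3-\nu W_2/\sqrt\beta$ has variance $I_0+o(1)$. The central limit theorem now proves (a), with $m_1=(\hat x_1-k_n)/(\sigma I_0)$. ∎

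### 4.2. The information bound: proof of Lemma 3

In this subsection, matrix errors are measured in the Frobenius norm.

*Step 1: adding an edge.* Fix a graph within two edges of a good graph. For a non-neighbor $j\ne1$ of node 1, put

$$E_j=e_1e_j^\top+e_je_1^\top,\qquad X_j=H^{-1}g(B+E_j/d)H^{-1}-I=P_j+Q_j.$$

Here $P_j$ collects the terms with exactly one factor $E_j$. Every term is an alternating product of functions of $B$ and factors $E_j/d$. By (2), replacing the functions by their values at zero changes a term with $k$ such factors by $O(d^{-k-1/2})$. Thus

$$P_j=\frac adE_j+O(d^{-3/2}),\qquad Q_j=\frac b{d^2}(e_1e_1^\top+e_je_j^\top)+O(d^{-5/2}).\tag{10}$$

In $\sum_jx_jP_j$, make this replacement only for the functions acting on $e_1$. The function acting on $x$ is then $(g(y)-1)/(yh(y))$, which equals $a$ at zero and $\phi:=(\beta-1)/\sqrt\beta$ at one. By (1),

$$\sum_jx_jP_j=\frac{e_1z^\top+ze_1^\top}{d}+O(d^{-3/2}\|x\|),\qquad z=ax+(\phi-a)Jx.\tag{11}$$

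Let $\ell$ be the log-likelihood ratio of $Y$ for adding the edge $\{1,j\}$. When the edge is present,

$$\ell=\tfrac12\sum_{i=1}^Nw_i^\top X_jw_i-\tfrac N2\log\det(I+X_j)$$

for independent standard normal vectors $w_i$. By (10), for fixed $k>0$,

$$\mathbb E\ell=(1+o(1))\mu^2/2,\qquad\log\mathbb Ee^{k\ell}=(1+o(1))\,k(1+k)\mu^2/2.$$

In the sparse regime, choose $k\in(0,1)$ with $\tau(1+k)<1$. The inequality $x/(1+x)\le x^k$ then gives, for some $c>0$,

$$\mathbb E\,\frac{pe^\ell}{1-p+pe^\ell}=O(p^c).\tag{12}$$

Hence $\mathbb E[A_{1j}q_j]=o(p)$, and $V\to1=\theta$ in $L^1$ in that regime.

*Step 2: an identity for two edges.* Fix distinct $j,k\ge2$, and condition on all edges except $\{1,j\}$ and $\{1,k\}$. Suppose that the graph without these two edges is good; it will be the base graph. The opposite event has probability $O(n^{-10})$ and is negligible below.

Let $f_{00},f_{10},f_{01},f_{11}$ be the densities of $Y$ for the four states of the two edges. Write $\mathbb E_{11}$ for expectation under $f_{11}$, and put

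$$\alpha=\frac p{1-p}\frac{f_{10}}{f_{00}},\qquad\alpha'=\frac p{1-p}\frac{f_{01}}{f_{00}},\qquad\omega=\frac{f_{11}f_{00}}{f_{10}f_{01}}.$$

The four states have posterior weights proportional to $1,\alpha,\alpha',\omega\alpha\alpha'$. Summing over them shows that the conditional mean of $(A_{1j}-q_j)(A_{1k}-q_k)$ is exactly

$$p^2\,\mathbb E_{11}[(\omega^{-1}-1)\Gamma],\qquad\Gamma=\frac{1+\omega(\alpha+\alpha'+\alpha\alpha')}{(1+\alpha)(1+\alpha')(1+\omega\alpha)(1+\omega\alpha')}\in(0,1].\tag{13}$$

A Gaussian integral, standard in covariance lower bounds [17], gives

$$\Lambda_{jk}:=\mathbb E_{11}\omega^{-1}=\int\frac{f_{10}f_{01}}{f_{00}}=\det(I-X_jX_k)^{-N/2}.$$

Set $G_{jk}=\frac N2\operatorname{tr}(X_jX_k)$. For symmetric matrices $M,M'$,

$$\operatorname{tr}(E_jME_kM')=M_{1j}M'_{1k}+M_{jk}M'_{11}+M_{11}M'_{jk}+M_{1k}M'_{1j}.$$

Each product contains an off-diagonal entry. Therefore (2) and (10) imply $G_{jk}=O(N/d^3)=O(L/d)=O(1)$. Also $(E_jE_k)^2=0$, so $\operatorname{tr}[(X_jX_k)^2]=O(d^{-9/2})$. Expanding the determinant gives

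$$\Lambda_{jk}-1=G_{jk}+O(G_{jk}^2)+o(1/d).\tag{14}$$

*Step 3: decoupling.* We claim that, uniformly,

$$\mathbb E_{11}[(\omega^{-1}-1)\Gamma]=(1-p)^2\theta^2(\Lambda_{jk}-1)+o(1/d).\tag{15}$$

The left side equals $(\Lambda_{jk}-1)\mathbb E_{11}\Gamma+\operatorname{Cov}_{11}(\omega^{-1},\Gamma)$.

The quadratic part of $\log\omega$ is determined by the second difference of the four inverse covariance matrices. After whitening, a Neumann expansion and the replacement rule of Step 1 show that this difference is

$$\frac{a^2-b}{d^2}(e_je_k^\top+e_ke_j^\top)+O(d^{-5/2}).\tag{16}$$

Thus, under $f_{11}$, we have $\omega^{-1}=\Lambda_{jk}e^Q/\mathbb Ee^Q$, where $Q$ is a centered Gaussian quadratic form with $\log\mathbb Ee^{2Q}=O(N/d^4)$. In particular,

$$\operatorname{Var}_{11}(\omega^{-1})=O(L/d^2).$$

In the sparse regime, $1-\Gamma$ is at most the sum of $x/(1+x)$ over $x\in\{\alpha,\alpha',\omega\alpha,\omega\alpha'\}$. Bound (12) controls the last two terms. For the first two, use

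$$\frac\alpha{1+\alpha}\le\max(1,\omega^{-1})\frac{\omega\alpha}{1+\omega\alpha}$$

and Cauchy–Schwarz. We get $\mathbb E_{11}(1-\Gamma)=O(p^{c/2})$. The error in (15) is therefore $O(Lp^{c/4}/d)=o(1/d)$.

In the dense regime, consider $\log(f_{11}/f_{01})$, $\log(f_{11}/f_{10})$ and $dQ$. By (10) and (16), up to constants and $o_P(1)$ errors, these are normalized sums of $w_{i1}w_{ij}$, $w_{i1}w_{ik}$ and $w_{ij}w_{ik}$, respectively. They therefore converge to independent normal variables. Also $\omega\to1$ in probability.

It follows that $\Gamma$ converges in law to the product of two independent copies of $1-\psi(\mu+\zeta)$. Its mean tends to $(v/p)^2=(1-p)^2\theta^2$. The variable $d(\omega^{-1}-\Lambda_{jk})=dQ+o_P(1)$ is centered, bounded in $L^2$ and asymptotically independent of $\Gamma$. Hence $\operatorname{Cov}_{11}(\omega^{-1},\Gamma)=o(1/d)$, which proves (15).

The same limits give $\mathbb E[A_{1j}(1-q_j)]=v+o(1)$ and $\mathbb E[A_{1j}(1-q_j)A_{1k}(1-q_k)]=v^2+o(1)$. Thus $V\to\theta$ in $L^2$ in the dense regime.

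*Step 4: summation.* The diagonal terms of $\mathbb ET^2$ sum to $\mathbb EV$. Let $\mathcal U$ be the set of non-neighbors of node 1, excluding node 1. The factor $(1-p)^2$ in (15) is the probability that $j,k\in\mathcal U$. So (13) and (15) give

$$\mathbb ET^2=\theta+\frac{\theta^2p^2}{\sigma^2}\,\mathbb E\Big[\mathbf 1_{\rm good}\sum_{j\ne k\in\mathcal U}(\Lambda_{jk}-1)\Big]+o(1),\tag{17}$$

where the base graph is now $A$ itself.

The terms $G_{jk}^2$ in (14) are negligible if $n^{-2}\sum_{j\ne k}G_{jk}^2=o(1/d)$. In the dense regime, this follows from $G_{jk}=O(1/d)$.

In the sparse regime, (11) and duality give $\sum_j\langle P_j,M\rangle^2=O(\|M\|_F^2/d^2)$ for every matrix $M$. Apply this to the first two terms of

$$\langle X_j,X_k\rangle=\langle P_j,X_k\rangle+\langle Q_j,P_k\rangle+\langle Q_j,Q_k\rangle,$$

and bound the third by (10). We obtain

$$n^{-2}\sum_{j\ne k}G_{jk}^2=O\big(L^2/n+L^2/d^4\big)=o(1/d).$$

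It remains to sum the $G_{jk}$. Take $x=\mathbf 1_{\mathcal U}$ in (11). Together with (10), this gives

$$p\sum_{j\in\mathcal U}X_j=\frac{b|\mathcal U|}{nd}e_1e_1^\top+\frac{e_1z^\top+ze_1^\top}{n}+O\big((nd)^{-1/2}+d^{-3/2}\big),$$

where $z_1=O(1)$ and $\|z\|^2=a^2|\mathcal U|+(\phi^2-a^2)|\mathcal U|^2/n$. After multiplication by $\sqrt{N/d}$, the main terms are bounded and the error tends to zero. Therefore

$$
\begin{aligned}
\frac{p^2}{d}\sum_{j\ne k\in\mathcal U}G_{jk}
&=\frac N{2d}\Big(\Big\|p\sum_{j\in\mathcal U}X_j\Big\|_F^2-p^2\sum_{j\in\mathcal U}\|X_j\|_F^2\Big)\\
&=\frac{|\mathcal U|^2}{n^2}\Big[\frac{b^2N}{2d^3}+(\phi^2-a^2)\frac N{nd}\Big]+o(1).
\end{aligned}
$$

Now $|\mathcal U|/n=1-p+o_P(1)$, and $p\,s_{\rm var}\to0$ in both regimes. Substituting into (17), we find

$$\mathbb ET^2=\theta+\theta^2\big[s_{\rm var}+s_{\rm pca}-p(1-p)\mu^2\big]+o(1)=\theta^2(1+s)+o(1).\qquad∎$$

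### 4.3. The curve of the spectral method

Let $\hat u$ be the unit leading eigenvector of $\widehat C$, with sign chosen so that $\hat u^\top\mathbf 1\ge0$. The following comparison uses the familiar first-order analysis of spiked covariance matrices [18].

**Proposition 1.** *If $N/(nd)$ has a positive finite limit, ranking by $\hat u$ gives $\rho=\mathcal R(s_{\rm pca})+o_P(1)$.*

*Proof.* Gaussian covariance concentration gives $\|\widehat C-C\|=O_P(\sqrt{n/N})=O_P(d^{-1/2})$. By (1), it follows that $\|\hat u-u\|=O_P(d^{-1/2})$. Put $P=I-uu^\top$, so that $\|P\widehat CP-P\|=O_P(d^{-1/2})$. Projecting the eigenvalue equation by $P$ gives

$$\hat u=u+\frac{P\widehat Cu}{\beta-1}+O_P(1/d)$$

in Euclidean norm.

Given $A$, the arrays $u^\top Y$ and $PY$ are independent. Hence we may write $P\widehat Cu=(u^\top\widehat Cu/N)^{1/2}PH\zeta$, where $\zeta$ is standard normal and independent of $A$. By (1), $\|PH\zeta-\zeta\|=o_P(\sqrt n)$. Using (3), we obtain

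$$\hat u=c\mathbf 1+\sqrt{\frac{1-p}{nd}}\,Z+\frac{\sqrt{\beta/N}}{\beta-1}\,\zeta+o_P(d^{-1/2}).$$

The squared ratio of the coefficients of $Z$ and $\zeta$ is $s_{\rm pca}$, so (P) applies. ∎

For $p\to0$, consistent ranking by the spectral method thus takes place on the scale $nd$, whereas the optimal threshold $N^*$ is smaller by a factor of order $p\log(1/p)$. For fixed $p$, the spectral method loses exactly the term $s_{\rm edge}$.

## 5. Numerical illustrations

We evaluate the limits for the polynomial $h(x)=1+x+x^2+x^3+x^4$ used in [1], for which $a=2$, $b=3$ and $\beta=25$. Our filter is normalized by $d$, while the simulations of [1] use $\lambda_1=(1+o_P(1))d$. The numbers below are asymptotic values, not simulation results.

**Logarithmic degree.** For $p=4\log n/n$, we have $N^*\sim8\log^3n$, and $s\to9\tau/16$ below the threshold.

| $N/N^*$ | $1/4$ | $1/2$ | just below $1$ | above $1$ |
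|---|---|---|---|---|
| Optimal Spearman correlation | $0.34$ | $0.45$ | $0.58$ | $1$ |

The spectral method reaches $0.58$ at about $0.098\,n\log n$ samples. In this model, its asymptotic scale is therefore $n\log n$, rather than the scale $n/\log n$ used to align the curves in [1, Fig. 1B].

**Fixed edge probability.** Here

$$s_{\rm pca}=23.04\,\frac{1-p}{p}\,\frac N{n^2}.$$

This decreases with $p$, in agreement with the trend in [1, Fig. 1A]. As $\mu\to0$, we have $s_{\rm edge}=O(\mu^4)$, so the spectral method is optimal to first order when $N/n^2$ is small. For large $\mu$, the Bhattacharyya bound $v\le\frac12\sqrt{p(1-p)}\,e^{-\mu^2/8}$ applies. Since $1-\mathcal R(s)\asymp1/s$ for large $s$, the optimal limiting error $1-\rho$ decays exponentially in $N/n^2$. The spectral method's error decays only like $n^2/N$.

## 6. Conclusions and future work

We have found the optimal learning curve for blind centrality ranking on Erdős–Rényi graphs with $d\ge\log n$. Its signal-to-noise ratio has one term from the leading principal component, one from the node variances, and one from nonlinear decoding of individual edges. On sparse graphs the third term switches on abruptly, and until it does, sorting by variance is optimal.

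Several questions remain. We have not resolved the critical window $N\sim N^*$, and our dense-regime algorithm uses the filter. Filters with $\gamma_0=0$ or $\gamma_1=0$ are outside the present analysis, as are non-Gaussian inputs. It would also be interesting to find the optimal curve for preferential attachment graphs, where centrality is no longer a small perturbation of a constant vector.
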